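\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{Observed Convergence Rates of Splitting Methods:\\
Exact for Linear Programs, Undecidable for Quadratic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

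\begin{document}
\maketitle

\begin{abstract}
Luke and Shefi \cite{LS} proved linear convergence of the \emph{Proximal Alternating Predictor-Corrector} (PAPC) algorithm, and obtained error estimates by reading the rate off the iterates. We ask whether there is always a rate to read. For polyhedral problems there is: PAPC and the Douglas--Rachford algorithm become exactly linear after finitely many steps, without any nondegeneracy assumption. For strongly convex quadratic programs, in contrast, PAPC, Chambolle--Pock and Douglas--Rachford are computationally universal. The rate can fail to exist on an open set of starting points, even with condition numbers arbitrarily close to one. For one fixed program it is undecidable whether the rate is below $0.01$ or above $0.99$, whether a given active constraint is identified, and whether a given a posteriori error estimate eventually holds.
\end{abstract}

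{\small\noindent{\bfseries 2020 Mathematics Subject Classification:}
Primary 65K05, 90C20; Secondary 03D35, 47H09, 49M27, 90C05.}

\section{Introduction}

The PAPC algorithm \cite{DST,LV} minimizes the sum of a smooth convex function and a nonsmooth convex function composed with a linear mapping. It converges linearly when the smooth term is pointwise quadratically supportable and the linear mapping has full rank \cite{LS}. That result was motivated by statistical imaging, where an iterate can be interpreted only if its distance to the exact solution is known. In the experiments of \cite{LS} a rate $c$ is estimated from the successive steps and inserted into
\begin{equation}\label{e:apost}
\|u^k-\hat u\|\le \frac{c}{1-c}\,\|u^k-u^{k-1}\|;
\end{equation}
see also \cite{ACL}. This presupposes that the sequence has a definite rate and that a sufficiently long run reveals it. Linear convergence theorems give only upper bounds and settle neither point. We examine both points for piecewise linear-quadratic problems, where linear convergence itself is not in doubt.

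Our first contribution, in Section \ref{s:exist}, is positive. Theorem \ref{t:LP} shows that on every polyhedral problem, and so on every linear program, the Douglas--Rachford errors eventually evolve under a single normal matrix. The same holds for PAPC. The ratio of successive steps therefore converges, and \eqref{e:apost} is eventually valid. Proposition \ref{t:FB} gives the corresponding statement for forward-backward splitting.

The second and main contribution, in Section \ref{s:univ}, is that this breaks down for quadratic programs. Theorem \ref{t:univ} shows that the iterates can reproduce any recursion $\xi\mapsto\max\{W\xi,0\}$ step for step, on a problem that satisfies all assumptions of \cite{LS}. The problem has only sign constraints and one equation, so all proximal steps of PAPC are scalar. Theorem \ref{t:program} shows that the error curve can be programmed by a counter machine, and Theorem \ref{t:undec} gives the undecidability results. These statements also cover the Chambolle--Pock algorithm \cite{CP} and Douglas--Rachford, of which the alternating direction method of multipliers is a reformulation. In Section \ref{s:examples} we obtain rational problems on which the rate does not exist, or exists and is transcendental.

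Exact rates are known for two subspaces \cite{BBNPW}, and for problems with a nondegenerate limit, where the active set is identified and a linear iteration takes over \cite{Boley,LFP}. For degenerate limits, Lu and Yang \cite{LY} and D\'iaz et al.\ \cite{DILY} prove identification of the nondegenerate constraints and bound the ensuing rate from above. Our results describe what the remaining constraints can do. The counterexamples of Bolte and Pauwels \cite{BP} for convex optimization algorithms rely on functions built by an infinite interpolation process, while ours are quadratic programs. Universality of general piecewise affine iterations is classical \cite{SS,BBKT}. The obstacle here is the symmetry of the Hessian. \v{S}\'ima, Orponen and Antti-Poika \cite{SOA} showed that symmetric neural networks become universal when driven by an external oscillator, and we borrow their idea of clocking the flow of information. We show that a single Lagrange multiplier can generate a stable oscillator internally, and that the computation can in turn control the decay of this oscillator.

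\subsection{Notation.}
Norms are Euclidean unless indicated otherwise, and $\xi_+=\max\{\xi,0\}$ componentwise. For a closed convex cone $K$ we write $K^\circ$ for the polar, $\lin K=K\cap(-K)$, $P_K$ for the projector and $R_K=2P_K-\Id=P_K-P_{K^\circ}$ for the reflector, which preserves norms. The proximal mapping of $F$ is $\prox_F$. We write $a_k\asymp b_k$ if $a_k/b_k$ stays between two positive constants. Arithmetic is exact throughout.

\section{The quadratic model and the algorithms}

We consider
\begin{equation*}\tag{$\mathcal P$}\label{P}
\min_x\ f(x)+g(\A^Tx).
\end{equation*}
\begin{center}\fbox{\begin{minipage}{0.95\linewidth}
\begin{assumption}\label{A1}
The function $f$ is convex and quadratic, possibly affine, with $L_f=\|\nabla^2f\|$. The function $g$ is proper, convex and piecewise linear-quadratic. The Lagrangian $f(x)+\ip{x,\A y}-g^*(y)$ has a saddle point.
\end{assumption}
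\end{minipage}}\end{center}

\begin{definition}[rates]
The \emph{lower} and \emph{upper rates} of a sequence $x^k\to\hat x$ are the lower and upper limits of $\|x^k-\hat x\|^{1/k}$. If they agree, their value is \emph{the rate}. The \emph{observed ratio} is $\|x^{k+1}-x^k\|/\|x^k-x^{k-1}\|$.
\end{definition}

\subsection{The Algorithms}
\begin{center}\fbox{\begin{minipage}{0.95\linewidth}
{\bf PAPC for solving \eqref{P}}\\
{\bf Initialization:} Take $(x^0,y^0)$ and $\tau,\sigma>0$ with $\tau L_f<1$, $\tau\sigma\|\A^T\A\|\le1$.\\
{\bf Main Iteration:}
\begin{align*}
p^k&=x^{k-1}-\tau(\nabla f(x^{k-1})+\A y^{k-1}),\\
y^k&=\prox_{\sigma g^*}(y^{k-1}+\sigma\A^Tp^k),\\
x^k&=x^{k-1}-\tau(\nabla f(x^{k-1})+\A y^k).
\end{align*}
\end{minipage}}\end{center}
In \cite{LS} the pair $u=(x,y)$ is measured by $\|u\|_H^2=\tau^{-1}\|x\|^2+\ip{y,Gy}$, where $G=\sigma^{-1}\Id-\tau\A^T\A$. The Douglas--Rachford iteration for $\min F_1+F_2$ is
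\begin{equation}\label{e:DR}
z^{k+1}=z^k-\prox_{F_1}(z^k)+\prox_{F_2}\big(2\prox_{F_1}(z^k)-z^k\big).
\end{equation}
Proximal mappings of convex piecewise linear-quadratic functions are piecewise affine \cite[Proposition 12.30]{RW}. We use the following standard consequence of Robinson's error bound.

\begin{proposition}[\cite{Rob,BNP}]\label{t:lin}
If a piecewise affine averaged mapping has a fixed point, then each of its orbits converges R-linearly to a fixed point.
\end{proposition}

Our negative results concern a small subclass of \eqref{P}.

\begin{definition}[networks]
A \emph{network} consists of a symmetric $n\times n$ matrix $0\prec Q\prec\Id$, a number $\beta\in(0,1)$ and a set $I\subset\{2,\dots,n\}$. The coordinates are called \emph{units}. Those in $I$ are \emph{rectified}, and the other units $i\ge2$ are \emph{free}. The associated program, with solution $\hat x=0$, is
\begin{equation*}\tag{$\mathcal Q$}\label{Q}
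\min\ \tfrac12\ip{x,(\Id-Q)x}\quad\text{subject to}\quad x_1=0,\quad x_i\ge0\ (i\in I).
\end{equation*}
The \emph{state} $(x,y)\in\R^n\times\R$ is updated by computing the \emph{input} $w=Qx$ and setting
\begin{equation}\label{e:net}
\begin{gathered}
x_1^+=\beta(w_1+y),\qquad y^+=\beta y-(1-\beta)w_1,\\
x_i^+=(w_i)_+\quad(i\text{ rectified}),\qquad x_i^+=w_i\quad(i\text{ free}).
\end{gathered}
\end{equation}
The network is \emph{rational} if $Q$, $\sqrt\beta$ and $\sqrt{1-\beta}$ are rational.
\end{definition}

With $\varrho=(1-\beta)/\beta$, the update satisfies
\begin{equation}\label{e:y}
y^+=x_1^+-w_1=y-\varrho x_1^+ .
\end{equation}

\begin{proposition}\label{t:equiv}
Each of PAPC, Chambolle--Pock and Douglas--Rachford, applied to a suitable splitting of \eqref{Q} with admissible constant steps, generates the sequence $x^k$ of \eqref{e:net}. In each case the initial state is a surjective linear function of the starting point. For a rational network all data are rational.
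\end{proposition}
\begin{proof}
For PAPC, let $f$ be the objective, $g$ the indicator of the feasible cone $C$, $\A=\diag(\sqrt{1-\beta},1,\dots,1)$ and $\tau=\sigma=1$. Writing $Y$ for the dual variable, we get $Y^+=P_{C^\circ}((\Id-\A^2)Y+\A w)$ and $x^+=w-\A Y^+$. This is \eqref{e:net} with $y=-\sqrt{1-\beta}\,Y_1$. The other two methods are treated in the Appendix.
\end{proof}

Here $f$ is strongly convex, $\A$ is invertible and $\tau L_f<1$, so \cite[Theorem 3.1]{LS} applies. If $\|Q\|\le\eps$ and $\beta\le\eps$, the condition numbers of $\nabla^2f$ and $\A^T\A$ are at most $1/(1-\eps)$.

\section{Existence of the rate}\label{s:exist}

We begin with problems that have no curvature. The key is a statement about orbits that converge to the apex of two cones.

\begin{lemma}\label{l:cones}
Let $K,L$ be closed convex cones and $T=\frac12(\Id+R_LR_K)$. There is a subspace $U$, mapped linearly and isometrically onto itself by $R_LR_K$, such that $Tz\in U$ whenever $T^kz\to0$ R-linearly.
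\end{lemma}
\begin{proof}
Put $\Lambda_K=\lin K\oplus\lin K^\circ$, and define $\Lambda_L$ likewise. The cones $K$ and $K^\circ$ are the orthogonal sums of their lineality spaces and of pointed cones in $\Lambda_K^\perp$. In particular $R_K$ is linear on $\Lambda_K$, and $R_K(z+u)=R_Kz+R_Ku$ for $u\in\Lambda_K$. Let
\[
D(z)=\dist(z,\Lambda_K)+\dist(R_Kz,\Lambda_L).
\]
The zero set of $D$ is a subspace on which $T$ is linear. Hence the sets $U_i=\{z:D(T^jz)=0,\ 0\le j\le i\}$ are decreasing subspaces. They stabilize at some $U=U_d$, and $TU\subset U$.

The mapping $R=R_LR_K=2T-\Id$ is thus a linear isometry of $U$, and $R(z+u)=Rz+Ru$ for all $z$ and all $u\in U$. Since $R$ preserves norms, $\ip{Rz,Ru}=\ip{z,u}$. So $T$ preserves $U^\perp$, and the component in $U^\perp$ of an orbit is again an orbit. It remains to show that an orbit $z_k\in U^\perp$ converging R-linearly to $0$ has $z_1=0$. By homogeneity and compactness,
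\begin{equation}\label{e:obs}
\|z\|\le C\sum_{j=0}^dD(T^jz)\qquad(z\in U^\perp).
\end{equation}
Here and below $C$ denotes constants depending only on $K$ and $L$.

Let $\rho>1$ be the radius of convergence of $\sum t^k\|z_k\|$. For $1<t<\rho$ put $s=1/t$ and
\[
a=\sum_k t^kP_Kz_k,\quad a^\circ=\sum_k t^kP_{K^\circ}z_k,\quad
b=\sum_k t^kP_LR_Kz_k,\quad b^\circ=\sum_k t^kP_{L^\circ}R_Kz_k .
\]
These lie in $K,K^\circ,L,L^\circ$ respectively, and $a-a^\circ=b+b^\circ$. Summing $z_{k+1}=P_{K^\circ}z_k+P_LR_Kz_k$ gives $s(a+a^\circ-z_0)=a^\circ+b$. Therefore
\[
b=sa-(1-s)a^\circ-sz_0,\qquad b^\circ=(1-s)a-sa^\circ+sz_0 .
\]
Expanding $\ip{b,b^\circ}\le0$, using $\ip{a,a^\circ}\le0$ and dividing by $s$, we find
\[
(1-s)(\|a\|^2+\|a^\circ\|^2)\le\|z_0\|\,\|a+a^\circ\|+s\|z_0\|^2 .
\]
So all four sums have norm at most $C\|z_0\|/(1-s)$. In a closed pointed cone, a sum of norms is at most a constant times the norm of the sum. Applied to the components in $\Lambda_K^\perp$ and $\Lambda_L^\perp$, this bounds $\sum t^kD(z_k)$. With \eqref{e:obs} we obtain
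\begin{equation}\label{e:gen}
\sum_kt^k\|z_k\|\le\frac{C\|z_0\|}{1-1/t}\qquad(1<t<\rho).
\end{equation}
Suppose $\rho<\infty$. Apply \eqref{e:gen} to each tail of the orbit and let $t\uparrow\rho$. The sums $S_j=\sum_{k\ge j}\rho^k\|z_k\|$ are then finite and satisfy $S_j\le C'(S_j-S_{j+1})$ with $C'$ independent of $j$. They decay geometrically, which contradicts the definition of $\rho$. Hence $\rho=\infty$, and letting $t\to\infty$ in \eqref{e:gen} gives $z_1=0$.
\end{proof}

\begin{theorem}[polyhedral problems]\label{t:LP}
Let $F_1,F_2$ be proper polyhedral convex functions such that \eqref{e:DR} has a fixed point, and let $z^k\to\hat z$ be an orbit. There are a subspace $U$ and an orthogonal mapping $R$ of $U$ such that, for all large $k$,
\[
z^k-\hat z\in U,\qquad z^{k+1}-\hat z=\tfrac12(\Id+R)(z^k-\hat z).
\]
Unless the sequence terminates finitely, its rate $c\in(0,1)$ exists and belongs to a finite set determined by $F_1,F_2$. The observed ratio then converges to $c$, and
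\begin{equation}\label{e:LPest}
\frac{\|z^k-\hat z\|}{\|z^k-z^{k-1}\|}\to\frac c{\sqrt{1-c^2}} .
\end{equation}
The same conclusions hold for PAPC in the $H$-seminorm under Assumption \ref{A1}, if $f$ is affine and $g$ is polyhedral.
\end{theorem}
\begin{proof}
Let $\hat x=\prox_{F_1}(\hat z)$ and $v=\hat z-\hat x$. Near $0$, the function $F_1(\hat x+\cdot)-F_1(\hat x)-\ip{v,\cdot}$ is the support function of the polyhedron $\partial F_1(\hat x)-v$. Near $0$ this polyhedron coincides with a cone $K^\circ$. By Moreau's identity, $\prox_{F_1}(\hat z+z)=\hat x+P_Kz$ for small $z$. Likewise $\prox_{F_2}(2\hat x-\hat z+z)=\hat x+P_Lz$ for a cone $L$. Only finitely many pairs $(K,L)$ occur.

The errors are thus eventually an orbit of the mapping $T$ in Lemma \ref{l:cones}. That lemma and Proposition \ref{t:lin} give the first claim. If the eigenvalues of $R$ are $e^{\pm2i\theta_j}$, $\theta_j\in[0,\pi/2]$, then for large $k$
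\[
\|z^k-\hat z\|^2=\sum_j\alpha_j\cos^{2k}\theta_j,\qquad
\|z^{k+1}-z^k\|^2=\sum_j\alpha_j\cos^{2k}\theta_j\,\sin^2\theta_j
\]
with $\alpha_j\ge0$. The remaining claims follow, with $c$ the largest cosine present. The reduction of PAPC to \eqref{e:DR} is in the Appendix.
\end{proof}

Thus on linear programs \eqref{e:apost} is eventually correct, and even pessimistic by the factor $\sqrt{(1+c)/(1-c)}$.

Next we allow curvature but remove the memory carried by the dual variable. If $\tau\sigma\A^T\A=\Id$, then PAPC is forward-backward splitting for $f+g\circ\A^T$. In \eqref{e:net} this is the limiting case $\beta=0$. The proof below adapts the monotonicity argument for nonlinear power methods \cite{Boyd}.

\begin{proposition}\label{t:FB}
Under Assumption \ref{A1} with $\A=\Id$, let $x^{k+1}=\prox_{\tau g}(x^k-\tau\nabla f(x^k))$, where $\tau L_f\le1$, and let $\hat x$ be the limit. Unless the sequence terminates finitely, its rate $c\in(0,1)$ exists, the observed ratio converges to $c$, and $\|x^k-\hat x\|/\|x^k-x^{k-1}\|\to c/(1-c)$.
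\end{proposition}
\begin{proof}
Put $e_k=x^k-\hat x$ and $Q=\Id-\tau\nabla^2f\succeq0$. The proximal mapping is a piecewise affine gradient of a convex function. So eventually $e_{k+1}=\nabla\psi(Qe_k)$, with $\psi$ convex and positively homogeneous of degree two. Then $z_k=Q^{1/2}e_k$ satisfies $z_{k+1}=\nabla\Psi(z_k)$, where $\Psi=\psi\circ Q^{1/2}\ge0$.

Let $a_{2k}=\|z_k\|^2$ and $a_{2k+1}=\ip{z_k,z_{k+1}}=2\Psi(z_k)$. If some $a_j$ vanishes, the sequence terminates. Convexity gives $\ip{\nabla\Psi(z),z'}\le\Psi(z)+\Psi(z')$, and rescaling $z'$ improves the bound to $2\sqrt{\Psi(z)\Psi(z')}$. Together with the Cauchy--Schwarz inequality, this yields $a_j^2\le a_{j-1}a_{j+1}$ for all large $j$. So $a_{j+1}/a_j$ increases to a limit $c>0$, and $c<1$ by Proposition \ref{t:lin}. Now
\[
\|e_{k+2}-ce_{k+1}\|^2\le\|z_{k+1}-cz_k\|^2=a_{2k+2}-2ca_{2k+1}+c^2a_{2k}=o(a_{2k+2})=o(\|e_{k+1}\|^2),
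\]
which implies all three claims.
\end{proof}

\section{Universality of the iterates}\label{s:univ}

For $\beta>0$ we first construct a network with a stable periodic active set. We then use it to force information to travel in one direction through a symmetric matrix.

A \emph{pattern} is a $5$-periodic sequence of sets $I_k\subset I$, the rectified units that are \emph{on} at time $k$. Given a pattern, linearize the step from $k$ to $k+1$ by replacing $(w_i)_+$ with $w_i$ for $i\in I_{k+1}$, and with $0$ for $i\in I\setminus I_{k+1}$. If a vector $p$ is added to the input $w$, the linearized step for the state $\zeta=(x,y)$ reads
\[
\zeta^{k+1}=M_k\zeta^k+B_kp .
\]
When $Q$, or the inner product with a vector of $\R^n$, is applied to a state, it acts on the $x$-part.

\begin{definition}[clocks]
A network with a pattern is a \emph{clock of rate} $s>0$ if the following hold.
\begin{enumerate}
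\item[(i)] The number $s^5$ is an algebraically simple eigenvalue of $M_4\cdots M_0$, and all other eigenvalues have smaller modulus.
\item[(ii)] For a corresponding eigenvector $v_0$, the periodic sequence $v_{k+1}=s^{-1}M_kv_k$ satisfies $(Qv_k)_i>0$ for $i\in I_{k+1}$ and $(Qv_k)_i<0$ for $i\in I\setminus I_{k+1}$.
\end{enumerate}
Let $l_k$ be the periodic sequence with $l_k=s^{-1}M_k^Tl_{k+1}$ and $\ip{l_k,v_k}=1$. We call $v_{k,i}$ the \emph{value} of unit $i$ at time $k$, and the $i$th entry of $m_k=B_{k-1}^Tl_k$ its \emph{sensitivity}.
\end{definition}

Being a clock is an open condition on $(Q,\beta)$. A rectified unit that is off has value and sensitivity zero. From \eqref{e:net}, the $x$-part of $l_k$ is $s^{-1}Qm_{k+1}$. Moreover $m_{k,1}=\beta l_{k,1}-(1-\beta)l_{k,y}$, and $m_{k,i}=l_{k,i}$ for units that are free or on. In particular the $m_k$ do not all vanish, since the $l_k$ do not.

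\begin{lemma}\label{l:base}
There are clocks with $n=2$, $I=\{2\}$ and arbitrarily small $s$, $\beta$ and $\|Q\|$, in which unit $2$ is on at two or three of the five phases.
\end{lemma}
\begin{proof}
This is a phase locking argument. On its own, with $Q_{11}=q$, unit $1$ gives a linear mapping of $(x_1,y)$ with determinant $\beta q$ and trace $\beta(1+q)$. It has prescribed nonreal eigenvalues $\lambda,\bar\lambda$ if
\[
\beta=2\re\lambda-|\lambda|^2,\qquad q=|\lambda|^2/\beta .
\]
Put $\omega=2\pi/5$ and fix a small $r>0$. Take $\lambda_0=re^{i\omega}$ and $\lambda=\lambda_0e^{i\eps^2t}$, with $t\in\R$ chosen below and $\eps\downarrow0$. Then $\beta$ and $q$ are positive and $O(r)$. Let
\[
Q=\begin{pmatrix}q&\eps\\ \eps&\eps\end{pmatrix}.
\]
Identify $(x_1,y)$ with a complex eigencoordinate $z$, normalized by $x_1=\re z$, and write $x_2=\eps\xi$. The iteration becomes
\[
z^+=\lambda(z+\eps^2\kappa\xi),\qquad \xi^+=(\re z+\eps\xi)_+ ,
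\]
where $\kappa=\kappa_0+O(\eps^2)$, and $\kappa_0\ne0$ does not depend on $t$.

For $\varphi\in\R$ let $J=\{k\in\{0,\dots,4\}:\cos(\varphi+k\omega)>0\}$ and
\[
\gamma=\frac{\kappa_0}{2\lambda_0}\sum_{k\in J}e^{-2ik\omega},\qquad \chi(\varphi)=\re(\gamma e^{-2i\varphi}).
\]
The function $\chi$ has period $\omega$. It has mean zero, because $\int_{-\pi/2}^{\pi/2}e^{-2i\varphi}d\varphi=0$. On intervals where $J$ is constant it is a nonzero sinusoid, because two or three distinct fifth roots of unity cannot sum to zero. We may therefore fix $\varphi$ with $\chi(\varphi)>0$, all $\cos(\varphi+k\omega)\ne0$, and $4\notin J$.

Declare unit $2$ to be on at time $k+1$ if $k\in J$ modulo $5$. Then $M_4\cdots M_0$ maps into the plane $\xi=0$. On this plane it acts as
\[
z\mapsto\lambda^5\Big(z+\eps^2\kappa\sum_{k\in J}\lambda^{-k-1}\re(\lambda^kz)+O(\eps^3|z|)\Big)
=r^5\big(z+\eps^2(\alpha z+\gamma\bar z)+O(\eps^3|z|)\big),
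\]
where $\alpha=5it+\kappa_0|J|/(2\lambda_0)$. Choose $t$ so that $\alpha+\gamma e^{-2i\varphi}$ is real. The real-linear mapping $z\mapsto\alpha z+\gamma\bar z$ then has the eigenvector $e^{i\varphi}$, with eigenvalue $\re\alpha+\chi(\varphi)$. Its trace is $2\re\alpha$, so its other eigenvalue is strictly smaller.

For small $\eps$ this proves (i), with $s\to r$ and an eigenvector tending to $e^{i\varphi}$. Finally $(Qv_k)_2=\eps(\cos(\varphi+k\omega)+o(1))$, which is (ii).
\end{proof}

\begin{lemma}[attaching a unit]\label{l:attach}
Given a clock and $b\in\R^n$, replace $Q$ by $\left(\begin{smallmatrix}Q&\eps b\\ \eps b^T&\eps\end{smallmatrix}\right)$. The new unit may be free. If $\ip{b,v_k}\ne0$ for all $k$, it may instead be rectified, and on at time $k$ exactly when $\ip{b,v_{k-1}}>0$. For small $\eps>0$ the result is a clock, and the rate and the old values and sensitivities change by $O(\eps)$. When the new unit is free or on at time $k$, its value and sensitivity are, respectively,
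\[
\eps s^{-1}\ip{b,v_{k-1}}+O(\eps^2)\qquad\text{and}\qquad\eps s^{-1}\ip{b,m_{k+1}}+O(\eps^2).
\]
\end{lemma}
\begin{proof}
For small $\eps$ the new matrix lies strictly between $0$ and $\Id$, by the Schur complement criterion. At $\eps=0$, each $M_k$ is just extended by a zero row and column. So (i) persists, and $s,v_k,l_k$ depend smoothly on $\eps$, with new entries $O(\eps)$. The input of the new unit at time $k$ is $\eps\ip{b,v_k}+O(\eps^2)$. This gives (ii) and the formula for the value. The sensitivity is the new entry of $s^{-1}Qm_{k+1}$.
\end{proof}

A \emph{detector of phase} $j$ is a rectified unit that is on exactly at the times $k\equiv j\pmod 5$.

\begin{proposition}\label{t:clock}
There are rational clocks with arbitrarily small $s$, $\beta$ and $\|Q\|$ that admit rational vectors $h_j$, $j\in\mathbb Z/5\mathbb Z$, with the following properties. The vector $h_j$ is supported on detectors of phases other than $j-1$, and
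\begin{equation}\label{e:h}
\ip{h_j,v_k}<0\quad(k\not\equiv j-1),\qquad\ip{h_j,m_{j+1}}>0 .
\end{equation}
\end{proposition}
\begin{proof}
We apply Lemma \ref{l:attach} finitely many times to the clock of Lemma \ref{l:base}. Each time, $\eps$ is so small that all strict inequalities obtained earlier survive.

The sequence $a_k=v_{k,2}$ is nonnegative and nonconstant. Its five shifts are distinct, and they have equal norms and equal positive sums. By the Cauchy--Schwarz inequality there is a $\theta$ such that $\sum_{i=0}^4(a_{j-i}-\theta)a_{k-i}$ is positive for $k\equiv j$ and negative otherwise. Attach a chain of four free units to unit $2$, each coupled to its predecessor. Up to positive factors, their values are as close as we wish to $a_{k-1},\dots,a_{k-4}$. Hence for every $j$ the open set
\[
\mathcal B_j=\{b:\ \ip{b,v_{j-1}}>0,\ \ip{b,v_k}<0\ (k\not\equiv j-1)\}
\]
is nonempty. Attaching a rectified unit with $b\in\mathcal B_j$ creates a detector of phase $j$. Choose $j$ with $m_{j+1}\ne0$ and $b\in\mathcal B_j$ with $\ip{b,m_{j+1}}\ne0$. This gives one detector with nonzero sensitivity.

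Suppose now that $d$ is a detector of phase $j+1$ with nonzero sensitivity, and let $\mathbf e_d$ be its coordinate vector. If $b\in\mathcal B_j$, then $b-t\mathbf e_d\in\mathcal B_j$ for all $t\ge0$. The inner product of this vector with $v_{j-1}$ is independent of $t$, while that with $m_{j+1}$ is not. Two values of $t$ thus give two detectors of phase $j$ with different ratios of sensitivity to value. At least one of them has nonzero sensitivity, so we may repeat the step until every phase has such a pair. By openness, we can then perturb to a rational clock.

For a vector $h$ supported on detectors, $\ip{h,v_k}$ and $\ip{h,m_k}$ involve only the detectors of phase $k$. The pair of that phase lets us prescribe both numbers independently. This yields \eqref{e:h}, and the inequalities survive rational approximation.
\end{proof}

We now attach a computation to such a clock. Let $W$ be a $d\times d$ matrix, $\eta>0$ and $\gamma\ge2\|W\|+1$. Add five \emph{blocks} of $d$ rectified units, indexed by $j\in\mathbb Z/5\mathbb Z$, with
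\begin{equation}\label{e:blocks}
Q_{[j,j]}=\eta\gamma\Id,\qquad Q_{[j+1,j]}=\eta W,\qquad Q_{[j,j+1]}=\eta W^T,
\end{equation}
and no other couplings between blocks. Couple every unit of block $j$ to the clock by the vector $h_j$. The spectrum of \eqref{e:blocks} lies in $[\eta,2\eta\gamma]$. If $2\eta\gamma<1$, we therefore obtain a network after scaling the $h_j$ by a small positive factor.

\begin{lemma}\label{l:sim}
There are $\delta_0>0$ and $C\ge1$, depending only on the clock and the scaled vectors $h_j$, with the following property. Let $\xi^0\ge0$, $\xi^{k+1}=(W\xi^k)_+$ and $a>0$. Put
\[
N_k=(\eta/s)^k\|\xi^k\|_1,\qquad S_k=a+\sum_{i<k}N_i,
\]
and suppose that $N_k\le\delta_0S_k$ for all $k$. Start with block $0$ equal to $\xi^0$ and the other blocks zero. Let the initial clock state $\zeta^0$ vanish on the clock units that are off at time $0$ and satisfy $\|\zeta^0-av_0\|\le\delta_0a$.

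Then at time $k$ block $k$ modulo $5$ equals $\eta^k\xi^k$, and the other blocks vanish. Moreover $\|x^k\|$ and $\|x^{k+1}-x^k\|$ lie between $C^{-1}s^kS_k$ and $Cs^kS_k$.
\end{lemma}
\begin{proof}
Suppose that up to time $k$ the blocks are as claimed and the clock has followed its pattern. Write its state as $\zeta^i=s^i(a_iv_i+e_i)$ with $\ip{l_i,e_i}=0$. At time $i$ the blocks add $s^iN_ih_i$ to its input. So, for $i<k$,
\[
a_{i+1}=a_i+s^{-1}\ip{h_i,m_{i+1}}N_i,\qquad e_{i+1}=s^{-1}M_ie_i+O(N_i),
\]
where the last term is orthogonal to $l_{i+1}$. By \eqref{e:h}, $a_k\asymp S_k$. By the spectral gap there is a $\theta<1$ such that
\[
\|e_k\|=O\Big(\theta^k\|e_0\|+\sum_{i<k}\theta^{k-i}N_i\Big)=O(\delta_0S_k),
\]
since $S_i$ is nondecreasing. The constants do not depend on $k$ or on the small number $\delta_0$.

The input of the clock at time $k$ is thus $s^ka_k(Qv_k+O(\delta_0))$. For small $\delta_0$ it has the signs required by the pattern. The input of a unit in block $j\not\equiv k+1$ is $s^ka_k(\ip{h_j,v_k}+O(\delta_0))$, because $\|Q\|<1$. This is negative, so the block is set to zero. Block $k+1$ receives exactly zero from the clock, since $h_{k+1}$ is supported on units that are off at time $k$. Its input is therefore $\eta^{k+1}W\xi^k$. This completes the induction.

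The upper bounds follow, using $S_{k+1}\le(1+\delta_0)S_k$. For the lower bounds, a detector of phase $k$ has size $\asymp s^kS_k$ at time $k$ and vanishes at time $k+1$.
\end{proof}

Lemma \ref{l:sim} requires certain units to vanish initially. The next observation shows that this still allows an open set of starting points.

\begin{lemma}\label{l:open}
Let $Z\subset I$, and let $V$ be a nonempty relatively open subset of
\[
\{(x,y):x_i=0\ (i\in Z),\ x_i>0\ (i\in I\setminus Z)\}.
\]
Then one step of \eqref{e:net} maps some open ball into $V$. If the network is rational and $V$ is given by rational linear inequalities, such a ball can be computed.
\end{lemma}
\begin{proof}
The mappings $(x,y)\mapsto(w,y)$ and $(w_1,y)\mapsto(x_1^+,y^+)$ are linear bijections. In the coordinates $(x_1^+,y^+,w_2,\dots,w_n)$, require $w_i<0$ for $i\in Z$, and impose the conditions of $V$ on the remaining coordinates. This set is open, nonempty and mapped into $V$. In the rational case it is an explicit open polyhedron.
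\end{proof}

A \emph{counter machine} has counters $n_1,\dots,n_p\in\{0,1,2,\dots\}$ and finitely many instructions of three kinds. An increment raises a counter and passes to another instruction. A test passes to an instruction $q'$ if a given counter is zero, and otherwise decrements it and passes to $q''\ne q'$. The third kind is a halt. There is a fixed machine $\mathfrak M$ for which halting from the counters $(\nu,0,\dots,0)$ is undecidable \cite{Minsky}. We use the following homogeneous version of the usual encoding of counters by negative powers of two.

\begin{lemma}\label{l:machine}
Given a counter machine and rational gains $G_q\in[1,2]$ for its instructions, there is a rational matrix $W$ such that two steps of $\xi\mapsto(W\xi)_+$ execute one instruction. A configuration at instruction $q$ is encoded by
\[
\xi_{q,0}=t,\qquad\xi_{q,i}=t\alpha_i2^{-n_i}\quad(1\le i\le p),
\]
with all other entries zero, where $t>0$ and $\alpha_i\in(7/8,1)$ are arbitrary. Executing $q$ multiplies $t$ by $G_q$ and preserves the $\alpha_i$. At a configuration and at the following intermediate step, $t\le\|\xi\|_1\le(p+7)t$. The norm $\|W\|$ is bounded independently of the gains.
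\end{lemma}
\begin{proof}
The first step copies each $\xi_{q,i}$ to an auxiliary coordinate $\xi'_{q,i}$. If $q$ tests counter $j$, it also forms
\[
\omega_q=(8\xi_{q,j}-6\xi_{q,0})_+,\qquad\bar\omega_q=(6\xi_{q,0}-8\xi_{q,j})_+ .
\]
If $n_j=0$, then $\omega_q>t$ and $\bar\omega_q=0$. Otherwise $\omega_q=0$ and $\bar\omega_q>t$. Both are at most $6t$.

In the second step, an increment sends $G_q\xi'_{q,i}$ to the next instruction, with an extra factor $1/2$ on the incremented counter. A test sends $G_q(\xi'_{q,i}-\bar\omega_q)$ to $q'$. It sends $G_q(\xi'_{q,i}-\omega_q)$ to $q''$, with an extra factor $2$ for $i=j$. Since $\xi'_{q,i}\le t$, the positive part erases the wrong branch. A halt sends nothing. Contributions from different instructions are added, and only the current instruction contributes.
\end{proof}

\subsection{Main Results -- Programmable and Undecidable Rates}

The theorems are stated for the sequence $x^k\to\hat x=0$ of \eqref{e:net}. By Proposition \ref{t:equiv} they hold for PAPC, Chambolle--Pock and Douglas--Rachford.

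\begin{theorem}[universality]\label{t:univ}
For every rational square matrix $W$ and every $\eps>0$ there are a rational network with $\|Q\|,\beta\le\eps$, a linear mapping $\Pi$ and a number $\eta>0$ with the following property. For every orbit $\xi^{k+1}=(W\xi^k)_+$ with $\xi^0\ge0$, there is a starting point such that $\Pi x^k=\eta^k\xi^k$ for all $k$.
\end{theorem}
\begin{proof}
Take a clock from Proposition \ref{t:clock} with small $\|Q\|$ and $\beta$, and attach \eqref{e:blocks} with $\eta\gamma$ small and $\eta\|W\|\le s/2$. Then $N_k\le2^{-k}\sqrt d\,\|\xi^0\|$, so Lemma \ref{l:sim} applies with $a$ large. Let $\Pi x$ be the sum of the five blocks.
\end{proof}

In this construction the computation is negligible compared with the clock. The second inequality in \eqref{e:h} allows it to drive the clock instead, and so to determine the whole error.

\begin{theorem}[programmable error curves]\label{t:program}
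Consider a nonhalting run of a counter machine, some of whose instructions are marked. Let $\mu(j)$ be the number of marked instructions among the first $j$ executed. For every $\eps>0$ there are a rational network with $\|Q\|,\beta\le\eps$, rational numbers $0<c_0<c_1<1$, and an open ball of starting points for all of which
\[
\|x^k-\hat x\|\asymp\|x^{k+1}-x^k\|\asymp c_0^k\,(c_1/c_0)^{2\mu(\lfloor k/2\rfloor)}\qquad(k\ge1).
\]
\end{theorem}
\begin{proof}
Fix a rational $\gamma\ge2\|W\|+1$ that is valid for all gains in Lemma \ref{l:machine}. Choose a clock with $s\gamma$, $\beta$ and $\|Q\|$ small. Scale the $h_j$ so that \eqref{e:blocks} gives a network with $\|Q\|\le\eps$ for all gains and all $\eta\in[s,2s]$. This fixes $\delta_0$.

For a small $\delta>0$, choose rational numbers $s<c_0<c_1<(1+\delta)s$. Put $\eta=c_0$. Let the gain be $(c_1/c_0)^2$ for marked instructions and $1$ for the others. If the initial configuration has scale $t_0$, then $N_{2j}$ and $N_{2j+1}$ lie between $t_j$ and $2(p+7)t_j$, where
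\[
t_j=t_0\,(c_0/s)^{2j}(c_1/c_0)^{2\mu(j)} .
\]
Since $t_{j+1}\le(1+3\delta)t_j$, we have $t_j\le t_0+3\delta\sum_{i<j}t_i$. Hence
\[
N_k\le2(p+7)\Big(t_0+3\delta\sum_{i<k}N_i\Big).
\]
For $a=1$ and sufficiently small $\delta$ and $t_0$, this is at most $\delta_0S_k$, and Lemma \ref{l:sim} applies. Since $t_{j+1}/t_j\ge(c_0/s)^2>1$, we have $S_k\asymp t_{\lfloor k/2\rfloor}$. This gives the asserted estimate.

As $\zeta^0$, $t_0$ and the $\alpha_i$ vary, the initial states cover a set $V$ as in Lemma \ref{l:open}. That lemma supplies the ball. The shift of time by one step affects only the constants.
\end{proof}

\begin{theorem}[undecidability]\label{t:undec}
Let $\eps\in(0,1/2)$ and $\Gamma\ge1$. There are a rational network with $n$ units, a constant $C_0$, and a computable sequence of open balls $O_\nu$ with rational centers, such that the following holds for every starting point in $O_\nu$.
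\begin{enumerate}
\item[(i)] If $\mathfrak M$ does not halt on $\nu$, then the rate exists and is at most $\eps$. For all $k\ge2$,
\[
x_n^k=0\qquad\text{and}\qquad\|x^k-\hat x\|\le C_0\|x^k-x^{k-1}\| .
\]
\item[(ii)] If $\mathfrak M$ halts on $\nu$, then the lower rate is at least $1-\eps$, and $x_n^k>0$ for all large $k$. For infinitely many $k$,
\[
\|x^k-\hat x\|>\Gamma C_0\|x^k-x^{k-1}\| .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Let $W$ encode $\mathfrak M$ with all gains equal to one. Take the network in the proof of Theorem \ref{t:univ}, with $s\le\eps$, and denote the smallest eigenvalue of its matrix by $2\lambda_*$. For $a=1$ and all $t$ below a threshold independent of $\nu$, Lemma \ref{l:sim} applies with $S_k$ bounded. So $\|x^k\|\asymp s^k\asymp\|x^{k+1}-x^k\|$, uniformly in $\nu$. This defines $C_0$.

Add one more rectified unit $n$, initially zero. Put $Q_{nn}=1-\eps'$, where the rational number $\eps'\in(0,\eps]$ is chosen below. Couple this unit only to the five copies of $\xi_{q,0}$ for each halting instruction $q$. Use a positive rational weight so small that $\lambda_*\Id\preceq Q\prec\Id$. Fix a rational box of admissible clock states and a rational interval of admissible $t$. Lemma \ref{l:open} then computes $O_\nu$.

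Until a halting instruction is reached, $x_n$ stays zero and has no influence on the other units. This proves (i). If one is reached, $x_n$ becomes positive. All its neighbors are nonnegative, so $x_n^{k+1}\ge(1-\eps')x_n^k$ from then on, whatever the rest of the network does. The lower rate is therefore at least $1-\eps'$.

For the last claim let $E_k=\ip{x^k,Qx^k}+(y^k)^2/\varrho$. By \eqref{e:net} and \eqref{e:y}, $\ip{x^+,x^+-Qx}=y^+(y-y^+)/\varrho$. Since $Q\prec\Id$, it follows that $\ip{x^+,Q(x^+-x)}+y^+(y^+-y)/\varrho\le0$. Hence
\[
E_{k-1}-E_k\ge\lambda_*\|x^k-x^{k-1}\|^2 .
\]
Also $|y^k|\le\|x^k\|+\|x^{k-1}\|$ by \eqref{e:y}. Suppose that $\|x^k\|\le\Gamma C_0\|x^k-x^{k-1}\|$ for all large $k$. Then
\[
E_k\le C_1(E_{k-1}-E_k),\qquad C_1=(1+1/\varrho)(2\Gamma C_0+1)^2/\lambda_* .
\]
So the upper rate is at most $\sqrt{C_1/(1+C_1)}$. As $C_1$ does not depend on $\eps'$, choosing $1-\eps'$ larger than this number gives a contradiction.
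\end{proof}

\begin{corollary}\label{t:cor}
For each of the three algorithms there is a fixed rational strongly convex quadratic program, with fixed splitting and step sizes, for which no procedure can do any of the following from a rational starting point:
\begin{enumerate}
\item[(i)] approximate the lower or the upper rate to within $0.48$;
\item[(ii)] decide whether the constraint $x_n\ge0$, which is active at the solution, is active at all late iterates;
\item[(iii)] decide whether the primal sequence satisfies \eqref{e:apost} for all large $k$, for a certain fixed $c<1$.
\end{enumerate}
\end{corollary}
\begin{proof}
Take $\eps=0.01$, $\Gamma=1$ and $c=C_0/(1+C_0)$ in Theorem \ref{t:undec}. Applied to the center of $O_\nu$, each procedure would decide whether $\mathfrak M$ halts on $\nu$.
\end{proof}

In particular, no computable number of iterations suffices for estimating the rate.

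\section{Examples}\label{s:examples}

\begin{example}[no rate]
Start a machine with counters $(1,0)$. A first loop empties $n_1$, adding $2$ to $n_2$ for each decrement. A second loop does the same with the counters exchanged, and the two loops alternate forever. Round $i=0,1,\dots$ takes $3\cdot2^i+1$ instructions. If the first loop is marked, then $\mu(j)/j$ has lower limit $1/3$ and upper limit $2/3$. By Theorem \ref{t:program}, on an open ball of starting points the lower and upper rates are
\[
c_0^{2/3}c_1^{1/3}<c_0^{1/3}c_1^{2/3}.
\]
Thus even the geometric mean of all ratios observed so far fails to converge.
\end{example}

\begin{example}[a transcendental rate]
Let a machine store consecutive Fibonacci numbers $a<b$. In one round it repeats the following $b$ times: count through $a$ and restore it using marked instructions, then do the same for $b$ using unmarked ones. It then replaces $(a,b)$ by $(b,a+b)$ in $O(b)$ steps. Here $\mu(j)/j\to\theta=(3-\sqrt5)/2$, so the rate is $c_0(c_1/c_0)^\theta$. By the Gelfond--Schneider theorem this number is transcendental. It is therefore not the modulus of an eigenvalue of any product of the rational pieces of the iteration, nor a root of such a modulus.
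\end{example}

These results do not conflict with the a priori bound of \cite{LS}, which holds in all our examples. They concern the replacement of that bound by an observed quantity. The examples are stable under perturbation of the starting point, but their solutions necessarily violate strict complementarity, so a generic linear perturbation of the objective makes the iteration eventually affine. In Theorem \ref{t:program} the two rates are close to each other, and we do not know how large the gap between the lower and upper rate of one orbit can be. We also leave open whether the supremum of the upper rate over all starting points is computable.

\appendix
\section{Appendix}

\emph{Chambolle--Pock.} Write $\Id-Q=E^TE$. If $Q$ is rational, a rational rectangular $E$ exists, by an $LDL^T$ factorization and because positive rationals are sums of four rational squares. Problem \eqref{Q} is $\min_{x\in C'}h(Lx)$, where
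\[
C'=\{x:x_i\ge0\ (i\in I)\},\qquad Lx=(Ex,x_1),\qquad h(u,t)=\tfrac12\|u\|^2+\iota_{\{0\}}(t),
\]
and $\iota$ denotes an indicator function. With $\Theta=\diag(\beta,1,\dots,1)$ and $\Sigma=\diag(\Id,\varrho)$, the method is
\[
\pi^k=\prox_{\Sigma h^*}(\pi^{k-1}+\Sigma Lx^k),\qquad
x^{k+1}=P_{C'}\big(x^k-\Theta L^T(2\pi^k-\pi^{k-1})\big).
\]
The steps are admissible, since $\Theta^{-1}-L^T\Sigma L=Q\succ0$. Writing $\pi=(p,-y)$, we find $2p^k-p^{k-1}=Ex^k$ and $y^k=y^{k-1}-\varrho x_1^k$. Substitution gives \eqref{e:net}. Rescaling $x_1$ and the last row of $L$ makes both steps equal to one, with $\|L\|<1$. For a rational network this rescaling is rational.

\emph{Douglas--Rachford.} We use the lifting of O'Connor and Vandenberghe \cite{OV}. In the rescaled variables choose $M=[L\ \ L']$ with $MM^T=\Id$. As above, $L'$ can be taken rational. Let $F_1=h\circ M$ and $F_2=\iota_{C'\times\{0\}}$. Then $\prox_{F_1}(z)=z-M^T\prox_{h^*}(Mz)$. It follows that $z^k=(x^k,0)+M^T\pi^{k-1}$ satisfies \eqref{e:DR}, and that the output of $\prox_{F_2}$ is $(x^{k+1},0)$. Every $z^0$ is uniquely of this form up to a vector in $\{0\}\times\ker L'$, which does not affect later iterates. This completes the proof of Proposition \ref{t:equiv}.

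\emph{PAPC with affine $f$.} Rescale to $\tau=\sigma=1$, and put $v=\nabla f$ and $M=[\A^T\ \ G^{1/2}]$, so that $MM^T=\Id$. Let $F_1(x,x')=\ip{v,x}+\iota_{\{0\}}(x')$ and $F_2=g\circ M$. Both are polyhedral if $g$ is. For $z^k=(x^k+v,-G^{1/2}y^k)$ we have $\prox_{F_1}(z^k)=(x^k,0)$ and
\[
M\big(2(x^k,0)-z^k\big)=y^k+\A^Tp^{k+1}.
\]
So \eqref{e:DR} maps $z^k$ to $(x^k,0)-M^Ty^{k+1}=z^{k+1}$. Euclidean distances between the points $z^k$ equal the $H$-distances between the pairs $(x^k,y^k)$, as required in Theorem \ref{t:LP}.

\end{document}
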